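\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\risk}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\ind}{\mathbf 1}

\title{Optimal Step-Size Schedules for SGD\\without Stationary Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A design that repeats its last value with probability $\rho$ leaves constant-step least-squares SGD with no stationary moment, even when its marginals are Gaussian. We determine when a step-size schedule can recover the moments, and at what rate. Recovery by a decreasing schedule is possible exactly when the squared design norm satisfies Carleman's condition. One schedule then works for every moment and every stationary ergodic dependence structure. For Gaussian marginals with condition number $\kappa$, we optimize over all schedules with at most $M$ peaks and all convex averages of the iterates. The best mean squared error after $n$ observations is $n^{-1+(1-\nu)_+^M+o(1)}$, where $\nu=1/\{2\kappa\log(1+\sqrt\rho)\}$. When $\nu<1$, warm-up and averaging do not improve the exponent. Every restart improves it, but no fixed number of restarts reaches $1/n$. We obtain the exponent for every moment order, together with the exact constant above which the steps $c/n$ make a moment explode.
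\end{abstract}

\section{Introduction}
Decreasing the step size is the usual remedy for heavy tails in stochastic gradient descent (SGD). With independent light-tailed data, each moment becomes stable once the step is small enough, and a suitable decay or average attains mean squared error $O(1/n)$ \citep{polyak,bach}. We ask what is left of this remedy when no constant step is small enough.

The recursion is least-squares SGD with deterministic steps $a_i\ge0$,
\begin{equation}\label{eq:model}
Y_i=X_i\trans\beta^*+Z_i,\qquad
\beta_i=\beta_{i-1}+a_iX_i(Y_i-X_i\trans\beta_{i-1}).
\end{equation}
\citet[Theorem 3.1]{liwu} consider a scalar design that keeps its value with probability $\rho$ and is otherwise redrawn from $N(0,1)$. They prove that at every small constant step, the stationary error has no finite positive moment. Their results concern a step held fixed during each run.

Their example already displays our answer. Steps $ci^{-\gamma}$ with $\gamma<1$ make the mean squared error grow faster than exponentially, with or without averaging. Steps $c/i$ make it tend to zero below the threshold
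\[
c_*=\frac1{4\log(1+\sqrt\rho)},
\]
and grow exponentially above it. The classical $1/n$ rate calls for $c>1/2$, which exceeds $c_*$ as soon as $\rho>(\sqrt e-1)^2\approx.421$. In that range, no decreasing schedule and no convex averaging rule improves on $n^{-2c_*+o(1)}$. Raising the step once during the run does improve the exponent. In ill-conditioned problems the loss is much larger: at condition number $100$, a repeat probability of $1\%$ limits decreasing schedules to a rate of about $n^{-.052}$.

\paragraph{Moment stability under temporal dependence.}
Known sufficient conditions for moment bounds with unbounded coefficients control the energy of a stretch of data \citep{guo} or impose a strong drift condition \citep{durmus,borkar}. \citet{liwu} explain why the first two of these papers do not cover their example. The closest negative result for decaying steps is due to \citet{borkar}. They give a scalar recursion with steps $1/n$, driven by an M/M/1 queue, that converges almost surely while its second moment diverges at loads above $1/2$. That example concerns one schedule, and its random drift can point away from the solution. Here every sample loss is convex, the chain is uniformly ergodic, and the lower bounds hold over entire classes of schedules, with matching upper bounds.

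\paragraph{Lower bounds for schedules.}
For independent data and a strongly convex loss, \citet{ge} show that polynomial decay costs the last iterate a condition-number factor. For bounded Markovian designs with independent errors, \citet{bresler} show that averaged constant-step SGD can lose a mixing-time factor. These losses multiply $1/n$. In our setting, conditioning and persistence enter the exponent of $n$. Warm restarts were proposed by \citet{sgdr}, and nonmonotone steps are known to accelerate deterministic gradient descent \citep{silver}. We identify the exact value of each restart in a stochastic problem, where the gain comes from separating large steps in time.

\paragraph{Route through the results.}
Theorem~\ref{thm:power} treats the standard power schedules. Theorem~\ref{thm:carleman} characterizes the marginal laws for which decay restores moment convergence. Theorem~\ref{thm:rate}, the main result, gives the optimal exponent with $M$ peaks. Corollary~\ref{cor:skip} recovers the parametric rate by periodic skipping.

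\section{Model and assumptions}\label{sec:model}
The dimension $p$ is fixed. We use Euclidean and operator norms, and write $\norm U_r=(\E\norm U^r)^{1/r}$ for every $r>0$. Intervals of indices are sets of consecutive integers. Put
\[
e_i=\beta_i-\beta^*,\quad H_i=X_iX_i\trans,\quad W_i=\norm{X_i}^2,\quad A_i=I-a_iH_i,
\qquad e_i=A_ie_{i-1}+a_iX_iZ_i.
\]
The update products are $T_{i,j}=A_i\cdots A_{j+1}$, with $T_{j,j}=I$ and $T_i=T_{i,0}$. We write $W$ for a generic copy of $W_1$.

\begin{assumption}[Design]\label{ass:D}
The sequence $(X_i)$ is stationary and ergodic with marginal law $\mu$, $\E W<\infty$, and $H=\E H_1\succ0$.
\end{assumption}
\begin{assumption}[Errors]\label{ass:Z}
The $Z_i$ are iid $N(0,\sigma^2)$, $\sigma>0$, and independent of the design.
\end{assumption}

Both assumptions hold throughout. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $H$, and let $\kappa=\Lambda/\lambda$.

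Fix $0<\rho<1$ and iid $B_i\sim\mathrm{Bernoulli}(\rho)$. The \emph{refresh design} sets $X_i=X_{i-1}$ if $B_i=1$, and draws $X_i$ independently from $\mu$ if $B_i=0$. The refresh times cut $\{1,2,\ldots\}$ into intervals, called \emph{runs}, each beginning at time one or at a refresh.

Our upper bounds hold on the class $\D(\mu,\rho)$ of all stationary Markov chains with marginal $\mu$ and kernel $P(x,\cdot)\ge(1-\rho)\mu$. Such a kernel splits as $(1-\rho)\mu+\rho P_1$ with $\mu P_1=\mu$. The chain can therefore be built in the same way, moving by $P_1$ when $B_i=1$. Given $(B_i)$, distinct runs are independent and each $X_i$ has law $\mu$.

A finite sequence is \emph{unimodal} if it is first nondecreasing and then nonincreasing; either part may be empty. Let $\A_{n,M}$ consist of the schedules $a\in[0,\infty)^n$ for which $[1,n]$ splits into at most $M$ intervals, called \emph{pieces}, with $a$ unimodal on each. Thus $\A_{n,1}$ contains constant, polynomial, cosine and step decay, with or without warm-up, and $\A_{n,M}$ allows $M-1$ restarts.

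For deterministic weights $w_0,\ldots,w_n\ge0$ with sum one, define
\begin{equation}\label{eq:risk}
\bar e=\sum_{i=0}^nw_ie_i,\qquad
\risk_{r,n}(a,w)=\sup_{\norm{e_0}\le1}\norm{\bar e}_r^2,
\end{equation}
where $e_0$ is deterministic. We write $\risk_{r,n}(a)$ for the last iterate, $w_n=1$. The case $r=2$ is the mean squared error.

\section{Decaying steps with exploding moments}\label{sec:power}
For Gaussian marginals, the results depend on three constants:
\begin{equation}\label{eq:constants}
\theta=\rho^{1/r},\qquad
c_*=\frac1{2r\Lambda\log(1+\theta)},\qquad
\nu=2\lambda c_*=\frac1{r\kappa\log(1+\rho^{1/r})}.
\end{equation}

\begin{theorem}[A sharp threshold for power schedules]\label{thm:power}
Take the refresh design with $\mu=N_p(0,H)$. Fix $r>0$, and let $a_i=ci^{-\gamma}$ with $c>0$ and $0\le\gamma\le1$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\gamma<1$, then $\log\risk_{r,n}(a)=2(1-\gamma)n\log n+O(n)$.
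\item If $\gamma=1$ and $c>c_*$, then $\log\risk_{r,n}(a)$ is positive and of exact order $n$.
\item If $\gamma=1$ and $c<c_*$, then $\risk_{r,n}(a)=O(n^{-\min\{2c\lambda,1\}})$, with an extra factor $\log n$ when $2c\lambda=1$.
\end{enumerate}
Parts (i) and (ii) also hold for the average $n^{-1}\sum_{i=1}^ne_i$. Part (iii) holds uniformly over $\D(\mu,\rho)$. Whenever $\gamma>0$, $e_n\to0$ in probability.
\end{theorem}

As $r$ increases from zero to infinity, $c_*$ decreases from infinity to zero. Every schedule $c/i$ therefore recovers some moments and loses others. The slower decays used in Polyak--Ruppert averaging recover none.

\section{Moment convergence under arbitrary dependence}\label{sec:carleman}
For Gaussian marginals, the safe steps are only just nonsummable. This suggests that slightly heavier tails leave no usable schedule. The exact boundary is Carleman's condition for $W$,
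\begin{equation}\label{eq:carleman}
\sum_{k\ge1}\bigl(\E\norm{X_1}^{2k}\bigr)^{-1/k}=\infty,
\end{equation}
where an infinite moment contributes zero.

\begin{theorem}[Carleman dichotomy]\label{thm:carleman}
Let $\mu$ be any marginal law allowed by Assumption~\ref{ass:D}.
\begin{enumerate}[label=(\roman*),nosep]
\item If \eqref{eq:carleman} holds, there is a nonincreasing sequence $(a_i)$, depending only on $\mu$, such that $\risk_{r,n}(a)\to0$ for every $r>0$ and every stationary ergodic design with marginal $\mu$.
\item If \eqref{eq:carleman} fails, then for the refresh design with any $0<\rho<1$, every $r>0$ and every $M\ge1$,
\[
\inf_{n\ge1}\ \inf_{a\in\A_{n,M}}\risk_{r,n}(a)>0.
\]
\end{enumerate}
\end{theorem}

In this qualitative sense, an arbitrarily small repeat probability is as harmful as any ergodic dependence. A tail $\Prob(\norm{X_1}>u)=\exp(-u^\alpha)$ satisfies \eqref{eq:carleman} exactly when $\alpha\ge2$. Laplace covariates thus produce an error floor in every $L^r$, even for schedules tuned to the horizon. Sub-Gaussianity is not the boundary: the tail $\exp(-u^2/\log u)$ satisfies \eqref{eq:carleman}, while $\exp(-u^2/\log^2u)$ does not.

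\section{A sharp exponent for schedules with finitely many peaks}\label{sec:rate}
We return to Gaussian marginals and optimize the schedule and the weights together. Both may depend on the horizon and on the design and error laws.

\begin{theorem}[Optimal rate with $M$ peaks]\label{thm:rate}
Take the refresh design with $\mu=N_p(0,H)$. For every fixed $r>0$ and $M\ge1$, with $\nu$ from \eqref{eq:constants},
\begin{equation}\label{eq:rate}
\inf_{a\in\A_{n,M}}\ \inf_w\ \risk_{r,n}(a,w)=n^{-1+(1-\nu)_+^M+o(1)}.
\end{equation}
The upper bound is attained by the last iterate of a schedule with $M$ nonincreasing pieces, uniformly over $\D(\mu,\rho)$. Hence \eqref{eq:rate} remains true with the risk replaced by its supremum over $\D(\mu,\rho)$.
\end{theorem}

When $\nu<1$, each peak closes a fraction $\nu$ of the remaining gap to the parametric exponent. Table~\ref{tab:rates} evaluates the formula. The schedules that attain it decay harmonically in each piece, and the $s$th peak has height about $n^{-1+(1-\nu)^{s-1}}$. Each restart thus matches the step size to the current squared error.

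\begin{table}[ht]\centering\small
\caption{The exponent $1-(1-\nu)^M$ of the best mean squared error, computed from \eqref{eq:constants} with $r=2$. Independent data with the same marginals have exponent one.}\label{tab:rates}
\begin{tabular}{rrrrrr}
\toprule
$\kappa$ & $\rho$ & $\Lambda c_*$ & $M=1$ & $M=2$ & $M=3$\\
\midrule
1 & .70 & .411 & .822 & .968 & .994\\
10 & .25 & .617 & .123 & .231 & .326\\
100 & .01 & 2.623 & .052 & .102 & .149\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Skipping observations}
The restriction on peaks is essential. Data dropping, a standard device analyzed by \citet{bresler}, is a deterministic schedule with order $n$ peaks. A gap that does not grow with $n$ suffices here.

\begin{corollary}[Periodic skipping restores the parametric rate]\label{cor:skip}
Let $\mu=N_p(0,H)$, and let the integer $d$ satisfy $r\kappa\log(1+\rho^{d/r})<1$. For a suitable $c$, the schedule with $a_{jd}=c/j$ and all other steps zero has $\risk_{r,n}(a)=O(1/n)$, uniformly over $\D(\mu,\rho)$.
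\end{corollary}
Indeed, $(X_{jd})_j$ belongs to $\D(\mu,\rho^d)$, whose threshold $c_*$ exceeds $1/(2\lambda)$. Apply Theorem~\ref{thm:power}(iii) with $c$ between these two numbers.

\section{Proof mechanism: amplification and a learning-time budget}\label{sec:mechanism}
Rare runs limit the total size of the steps, and that total limits progress on typical paths. Appendices~\ref{app:run}--\ref{app:power} contain the proofs.

\paragraph{The gain from one run.}
As in \citet{liwu}, instability comes from one large design value that is retained for many updates. If its squared norm is $t$, keeping it for update $i$ multiplies the error by $|1-a_it|$ and costs a factor $\theta$ in $L^r$. Define
\begin{equation}\label{eq:f}
f(y)=\log\max\{1,\theta(y-1)\},\qquad \psi(t)=-\log\Prob(W\ge t).
\end{equation}
On a unimodal piece the profitable updates are consecutive, so a single run collects the entire gain $\sum_if(a_it)$. A bounded risk forces this gain to be at most $\psi(t)/r$, up to a lower-order term, for all $t$ simultaneously.

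\paragraph{A logarithmic integral.}
We combine these constraints using the weight $t^{-2}$, familiar from the theory of quasi-analytic classes \citep{koosis}. Integration by parts gives, for $\alpha\ge0$,
\begin{equation}\label{eq:integral}
\int_0^\infty\frac{f(\alpha t)}{t^2}\,dt
=\int_0^\infty f(\alpha/u)\,du
=\alpha\int_{1+1/\theta}^\infty\frac{dy}{y(y-1)}
=\alpha\log(1+\theta).
\end{equation}
The result is linear in the step. Since Gaussian marginals have $\psi(t)\sim t/(2\Lambda)$, the steps of size at most $y$ in one piece can sum to only about $c_*\log(ny)$. The schedule $c_*/i$ exhausts this budget at every scale.

\paragraph{The value of one piece.}
Suppose the squared error is $y$ at the start of a piece. Steps much larger than $y$ add more noise than they remove. The other steps reduce the squared error by at most a factor $e^{-2\lambda c_*\log(ny)}=(ny)^{-\nu}$. One piece therefore takes $ny$ to $(ny)^{1-\nu}$ at best, and $M$ pieces give \eqref{eq:rate}.

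\paragraph{Excluding cancellation.}
An average might cancel an explosion, and a few very large steps might cancel the error. We exclude the first possibility by resampling one observation. For the second, we place the largest steps of each piece in a single run. The conditional risk is then a polynomial in the squared norm of that run's design value, and Jensen's inequality compares it with the risk when those steps are omitted.

\section{Discussion}
Under temporal persistence, the shape of a schedule determines the polynomial rate of moment convergence. The obstruction comes from rare design paths and concerns unmodified SGD with deterministic steps. It does not limit rates in probability. Nor does it apply to normalized or implicit updates, whose factors never expand \citep{toulis}.

Our bounds are asymptotic for a fixed design law. We have not determined the subpolynomial factor in \eqref{eq:rate} or the boundary case $c=c_*$. The error floor in Theorem~\ref{thm:carleman} is proved for the last iterate, and Theorem~\ref{thm:rate} does not cover signed weights.

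\appendix

\section{Amplification along one run}\label{app:run}
Constants $C$ may change from line to line. They depend on $\mu,\rho,r,\sigma,M$ and on explicitly fixed parameters such as $c$, but not otherwise on $n$, $a$ or $w$.

\subsection{Elementary bounds}
Put $\Gamma_j=\sum_{i=j}^nw_iT_{i,j}$, a function of $X_{j+1},\ldots,X_n$. Iterating the error recursion and the identity $\Gamma_{j-1}=w_{j-1}I+\Gamma_jA_j$ gives
\begin{equation}\label{eq:gamma}
\bar e=\Gamma_0e_0+\sum_{j=1}^na_j\Gamma_jX_jZ_j,\qquad
\Gamma_m=\Bigl(\sum_{i\ge m}w_i\Bigr)I-\sum_{j>m}a_j\Gamma_jH_j.
\end{equation}
The noise term is symmetric given the design, so $\E\norm{\Gamma_0e_0}^r\le2\E\norm{\bar e}^r$. Summing over a basis yields
\begin{equation}\label{eq:bias}
\norm{\Gamma_0}_r^2\le C\risk_{r,n}(a,w),\qquad
\norm{T_n}_r^2\le C\risk_{r,n}(a).
\end{equation}
The singular values of $A_i$ lie between $\min\{1,|1-a_iW_i|\}$ and $\varphi(a_iW_i)$, where $\varphi(y)=\max\{1,y-1\}$.

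If each $W_i$ has the law of $W$ and the functions $h_i\ge0$ are nondecreasing, then under any joint law
\begin{equation}\label{eq:lorentz}
\E\prod_ih_i(W_i)\le\E\prod_ih_i(W).
\end{equation}
This is a case of the inequality of \citet{lorentz}. It follows by integrating, over all $s_i>0$, the bound $\Prob(h_i(W_i)>s_i\ \forall i)\le\min_i\Prob(h_i(W)>s_i)=\Prob(h_i(W)>s_i\ \forall i)$.

Let $K_n=\prod_{i\le n}\max\{1,a_iW_i\}$, which bounds every $\norm{T_{i,j}}$ with $i\le n$. For nonincreasing steps, $\prod_{i\le n}\max\{1,a_iW\}=\max_{0\le l\le n}a_1\cdots a_lW^l$. Hence
\begin{equation}\label{eq:K}
\E K_n^q\le\sum_{l=0}^n(a_1\cdots a_l)^q\,\E W^{ql}\qquad(q>0).
\end{equation}
Finally, for $\mu=N_p(0,H)$, the variable $W$ lies stochastically between $\Lambda\chi_1^2$ and $\Lambda\chi_p^2$. Therefore, for each fixed $q>0$,
\begin{equation}\label{eq:gauss}
\norm W_{ql}\asymp l,\qquad
\psi(t)\le\frac t{2\Lambda}+C\sqrt t\quad(t\ge1),\qquad
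\E e^{sW}<\infty\quad\Bigl(s<\frac1{2\Lambda}\Bigr).
\end{equation}

\subsection{Constraints on the steps}
In this subsection the design is the refresh design and $W$ is unbounded. For steps $a_1,\ldots,a_m$, put $S=\sum_{i\le m}\min\{a_i,1\}$.

\begin{lemma}[One-run lower bound]\label{lem:run}
There is $C_0\ge1$, depending only on $\mu,\rho,r$, such that for every schedule and every interval $J\subset[1,m]$, possibly empty,
\[
\theta^{|J|}\Bigl\|\prod_{i\in J}(1-a_iW)\Bigr\|_r\le e^{C_0(1+S)}\norm{T_m}_r.
\]
\end{lemma}
\begin{proof}
Let $b=\max\{r,1\}\E W$ and $\epsilon=\min\{1,1/(2b)\}$. Call $i\in[1,m]\setminus J$ \emph{large} if $a_i>\epsilon$, and \emph{small} otherwise. There are at most $S/\epsilon$ large indices. Consider the event that $J$ is a run, if nonempty, and that each large index is a run of length one. Its probability is at least $\rho^{|J|}(1-\rho)^{2+2S/\epsilon}$.

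On this event, the product over $J$ has the eigenvalue $\prod_{i\in J}(1-a_iW_i)$. Bounding the other factors by their smallest singular values gives
\[
\norm{T_m}\ge\Bigl|\prod_{i\in J}(1-a_iW_i)\Bigr|
\prod_{i\text{ large}}\ind\{W_i\ge2/\epsilon\}
\prod_{i\text{ small}}(1-a_iW_i)_+.
\]
Raise this to the power $r$ and condition on $(B_i)$, so that the expectation factors over runs. Each large index contributes $\Prob(W\ge2/\epsilon)>0$. The small indices of one run contribute a product of nonincreasing functions of the same variable. By Chebyshev's association inequality, its expectation is at least the product of the numbers
\[
\E(1-a_iW)_+^r\ge1-ba_i\ge e^{-2ba_i}.
\]
Multiplying these bounds proves the claim.
\end{proof}

\begin{lemma}[Constraints on a unimodal piece]\label{lem:piece}
Let $a\in\A_{m,M}$ satisfy $\norm{T_m}_r<\infty$, and put $D=C_0(1+S)+\log^+\norm{T_m}_r$. If $a_1^*\ge a_2^*\ge\cdots$ are the steps of any one piece in decreasing order, then
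\begin{align}
a_l^*&\le Ce^{D/l}/\norm W_{rl},\label{eq:rank}\\
\sum_lf(a_l^*t)&\le D+\psi(t)/r\qquad(t>0).\label{eq:gain}
\end{align}
Moreover,
\begin{equation}\label{eq:D}
D\le C\Bigl(1+\log^+\norm{T_m}_r+\sum_{l=1}^m\norm W_{rl}^{-1}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
With ties suitably broken, the $l$ largest steps of a piece occupy an interval $J$: start from a maximum and repeatedly add the larger neighbor. On $\{a_l^*W\ge2\}$, every $i\in J$ has $|1-a_iW|\ge a_l^*W/2$. Lemma~\ref{lem:run} therefore gives
\[
\E(a_l^*W/2)^{rl}\le1+\theta^{-rl}e^{rD}\le2\theta^{-rl}e^{rD},
\]
which is \eqref{eq:rank}.

For \eqref{eq:gain}, let $J$ be the interval of indices in the piece with $f(a_it)>0$. On $\{W\ge t\}$, we have $\theta|1-a_iW|\ge e^{f(a_it)}$ for $i\in J$. Apply Lemma~\ref{lem:run} again.

For \eqref{eq:D}, let $\eta=1/(2MC_0)$. In each piece, the ranks $l\le\eta D$ contribute at most $\eta D$ to $S$. The other ranks satisfy $a_l^*\le Ce^{1/\eta}/\norm W_{rl}$. Thus $C_0S\le D/2+C\sum_{l\le m}\norm W_{rl}^{-1}$. Substitute this into the definition of $D$.
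\end{proof}

\section{Proof of the Carleman dichotomy}\label{app:carleman}
\begin{proof}[Proof of Theorem~\ref{thm:carleman}(ii)]
If \eqref{eq:carleman} fails, then $W$ is unbounded. Since $q\mapsto\norm W_q$ is positive and nondecreasing, we also have $\sum_l\norm W_{rl}^{-1}<\infty$. Let $a\in\A_{n,M}$. Either $\norm{T_n}_r>1$, or \eqref{eq:D} gives $D\le C$. In the second case, Lemma~\ref{lem:run} with $J$ empty gives $\norm{T_n}_r\ge e^{-D}\ge e^{-C}$. Conclude by \eqref{eq:bias}.
\end{proof}

For the positive direction we adapt two arguments of \citet{liwu} to varying steps. One is their telescoping of the conditional covariance. The other is their Lemma A.2, which implies that positive semidefinite matrices $N_1,\ldots,N_d$ satisfy
\begin{equation}\label{eq:block}
\log\norm{(I-N_d)\cdots(I-N_1)}\le-\lambda_{\min}\Bigl(\sum_lN_l\Bigr)+2\Bigl(\sum_l\norm{N_l}\Bigr)^2.
\end{equation}
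Given the design, $e_n$ is Gaussian with mean $T_ne_0$ and covariance $\sigma^2\Sigma_n$, where $\Sigma_n=\sum_{j\le n}a_j^2T_{n,j}H_jT_{n,j}\trans$.

\begin{lemma}[Pathwise convergence]\label{lem:path}
Suppose $\E W^2<\infty$, $a_i\downarrow0$ and $\sum_ia_i=\infty$. Let $\tau$ be the last index with $a_iW_i>1$, or zero if there is none, and suppose $\tau<\infty$ almost surely. Then $T_n\to0$ and $\Sigma_n\to0$ almost surely, and
\begin{equation}\label{eq:dominate}
\norm{\Sigma_n}\le a_1+a_1^2K_n^2\sum_{j\le\tau}W_j.
\end{equation}
\end{lemma}
\begin{proof}
Let $g_i=\lambda_{\min}(H_{i+1}+\cdots+H_{i+d})$ and $s_i=W_{i+1}+\cdots+W_{i+d}$. By the ergodic theorem and $H\succ0$, we can fix $d$ with $\E g_0>0$. For $j\ge\tau$, every factor of $T_{n,j}$ has norm at most one. Apply \eqref{eq:block} to consecutive blocks of length $d$, discard the incomplete end blocks, and average over the $d$ possible offsets:
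\[
\log\norm{T_{n,j}}\le\frac1d\sum_{i=j}^{n-d}\bigl(-a_{i+d}g_i+2a_{i+1}^2s_i^2\bigr).
\]
By Abel summation, nonincreasing weights with divergent sum preserve Ces\`aro limits. Hence $\sum_ia_{i+d}g_i\sim\E g_0\sum_ia_i$ and $\sum_ia_{i+1}s_i^2=O(\sum_ia_i)$ almost surely. Since $a_i\to0$, the displayed bound tends to $-\infty$. It follows that $T_{n,j}\to0$ for every fixed $j$.

For $j>\tau$,
\[
T_{n,j}T_{n,j}\trans-T_{n,j-1}T_{n,j-1}\trans
=a_j(2-a_jW_j)T_{n,j}H_jT_{n,j}\trans
\succeq a_jT_{n,j}H_jT_{n,j}\trans.
\]
Summing over $j>k$, for any $k\ge\tau$, gives
\[
\norm{\Sigma_n}\le a_{k+1}+a_1^2\sum_{j\le\min\{k,n\}}W_j\norm{T_{n,j}}^2.
\]
The choice $k=\tau$ proves \eqref{eq:dominate}. Letting $n\to\infty$ and then $k\to\infty$ proves $\Sigma_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:carleman}(i)]
Condition \eqref{eq:carleman} forces all moments of $W$ to be finite. The ratios $b_k=\E W^{k-1}/\E W^k$ are nonincreasing by Cauchy--Schwarz, and $b_1\cdots b_k=1/\E W^k$. Carleman's inequality $\sum_k(b_1\cdots b_k)^{1/k}\le e\sum_kb_k$ gives $\sum_kb_k=\infty$. By monotonicity, $\sum_ib_{si}=\infty$ for each integer $s\ge1$.

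Choose $0=n_0<n_1<\cdots$ with $\sum_{n_{s-1}<i\le n_s}b_{si}\ge s$, and set
\[
a_i=b_{si}/s\qquad(n_{s-1}<i\le n_s).
\]
Then $a_i\downarrow0$, $\sum_ia_i=\infty$, and $a_i/b_{qi}\to0$ for every integer $q\ge1$. Since $\E W^{ql}\le\prod_{i\le l}b_{qi}^{-q}$, inequality \eqref{eq:K} gives
\[
\E\sup_nK_n^q\le\sum_{l\ge0}\prod_{i\le l}(a_i/b_{qi})^q<\infty.
\]
Also $\Prob(a_iW>1)\le a_i^i\,\E W^i\le(a_i/b_i)^i$, so $\tau$ has an exponential tail. By H\"older's inequality, $\sum_{j\le\tau}W_j$ has all moments.

Lemma~\ref{lem:path} now shows that $\norm{T_n}$ and $\norm{\Sigma_n}$ tend to zero almost surely and are dominated by variables with all moments. Dominated convergence in
$\E\norm{e_n}^r\le C\,\E(\norm{T_n}^r+\norm{\Sigma_n}^{r/2})$ completes the proof.
\end{proof}

\section{Harmonic steps and the upper bound}\label{app:upper}
In this appendix $\mu=N_p(0,H)$, and all bounds are uniform over designs in $\D(\mu,\rho)$. When the steps involved are at most $1/(2\Lambda)$, write
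\[
\overline T_{i,j}=\prod_{s=j+1}^i(I-a_sH),\qquad
\Pi_{i,j}=\norm{\overline T_{i,j}}=\prod_{s=j+1}^i(1-a_s\lambda).
\]

\begin{lemma}[Relative approximation of the products]\label{lem:average}
Fix $b>0$ and let $k\ge\max\{1,2b\Lambda\}$. Suppose the steps in an interval $J$, listed from one of its endpoints, are at most $b/(k+1),b/(k+2),\ldots$. The interval may be infinite to the right. There is a function $\Delta$ of $(X_i)_{i\in J}$ with $\norm\Delta_q\le C_{q,b}k^{-1/4}$ for every $q\ge4$ such that, on $\{\Delta\le1/2\}$,
\[
\norm{T_{i,j}-\overline T_{i,j}}\le C\Delta\,\Pi_{i,j}\qquad\text{whenever }(j,i]\subset J.
\]
\end{lemma}
\begin{proof}
We first show that deterministic $x_i\ge0$ and $q\ge2$ satisfy
\begin{equation}\label{eq:mz}
\Bigl\|\sum_ix_i(H_i-H)\Bigr\|_q\le C_q\Bigl(\sum_ix_i^2\Bigr)^{1/2}.
\end{equation}
Given $(B_i)$, the sums over distinct runs are independent and centered. The sum over a run $J'$ has $L^q$ norm at most $C_q(|J'|\sum_{i\in J'}x_i^2)^{1/2}$. The Marcinkiewicz--Zygmund inequality, applied entrywise, bounds the conditional $L^q$ norm of the total by $C_q(\sum_ix_i^2L_i)^{1/2}$, where $L_i$ is the length of the run containing $i$. Each $L_i$ is dominated by a sum of two geometric variables. Minkowski's inequality in $L^{q/2}$ gives \eqref{eq:mz}.

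We now use the near-identity change of variables of classical averaging theory. If the steps are listed from the left, set $V_s=\sum_{i\in J,\,i>s}a_i(H_i-H)$. Otherwise set $V_s=-\sum_{i\in J,\,i\le s}a_i(H_i-H)$. In both cases $V_{s-1}-V_s=a_s(H_s-H)$ for $s\in J$. Define
\[
\Delta=\sup_s\norm{V_s}+\sum_{s\in J}a_s\bigl(\Lambda\norm{V_s}+W_s\norm{V_{s-1}}\bigr).
\]
If $s$ is the $d$th listed index, \eqref{eq:mz} bounds $\norm{V_s}_q$ and $\norm{V_{s-1}}_q$ by $C_{q,b}(k+d)^{-1/2}$. Summing $q$th powers bounds the $L^q$ norm of the supremum by $C_{q,b}k^{1/q-1/2}$. The H\"older and Minkowski inequalities bound that of the sum by $C_{q,b}k^{-1/2}$.

On $\{\Delta\le1/2\}$, direct multiplication verifies
\[
A_s=(I+V_s)(I-a_sH+E_s)(I+V_{s-1})^{-1},\qquad
E_s=a_s(I+V_s)^{-1}(V_sH-H_sV_{s-1}).
\]
Here $\sum_s\norm{E_s}\le2\Delta$ and $\norm{I-a_sH}\ge1/2$. The product of the middle factors over $(j,i]$ therefore differs from $\overline T_{i,j}$ by at most $(e^{4\Delta}-1)\Pi_{i,j}$. The outer factors telescope, and the two that remain are within $2\Delta$ of $I$.
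\end{proof}

\begin{lemma}[Total amplification below the threshold]\label{lem:K}
If $c<c_*$, then $K=\prod_{i\ge1}\varphi(cW_i/i)$ is bounded in $L^{r'}$ for some $r'>r$.
\end{lemma}
\begin{proof}
Since $c_*$ is continuous in $r$, it suffices to bound $\E K^r$. For a finite interval $J$, put $\zeta(J)=\E\prod_{i\in J}\varphi(cW/i)^r-1\ge0$. Conditioning on $(B_i)$ and applying \eqref{eq:lorentz} within each run gives $\E K^r\le\E\prod_{\text{runs }J}\{1+\zeta(J)\}$. Expand this product. Prescribed disjoint intervals are all runs with probability at most $\prod_J\rho^{|J|-1}$, so
\[
\E K^r\le\exp\Bigl\{\rho^{-1}\sum_J\rho^{|J|}\zeta(J)\Bigr\},
\]
where the sum is over all finite nonempty intervals of positive integers.

Fix the value $W=t$, and let $F(t)=\sum_{i\ge1}f(ct/i)$. By monotonicity and \eqref{eq:integral}, $F(t)\le ct\log(1+\theta)$. We have $\rho\varphi(y)^r\le e^{rf(y)}$ for every $y$, and $\varphi(ct/i)=1$ for $i>ct$. Only intervals starting at or before $ct$ contribute, and each contributes at most $e^{rF(t)}\rho^{\#\{i\in J:\,i>ct\}}$. Therefore
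\[
\sum_J\rho^{|J|}\zeta(J)\le C\,\E\bigl[(1+W)^2e^{rc\log(1+\theta)W}\bigr].
\]
This is finite by \eqref{eq:gauss}, because $rc\log(1+\theta)<1/(2\Lambda)$.
\end{proof}

\begin{lemma}[One harmonic piece]\label{lem:cycle}
Let $a_i=c/i$ with $0<c<c_*$. Start at time $j\ge0$ from an error $e_j$ independent of $(X_i,Z_i)_{i>j}$. For $\ell>j$,
\[
\norm{e_\ell}_r^2\le C\Bigl(\frac{j+1}\ell\Bigr)^{2c\lambda}\norm{e_j}_r^2
+C\sum_{i=j+1}^\ell\frac1{i^2}\Bigl(\frac i\ell\Bigr)^{2c\lambda}.
\]
\end{lemma}
\begin{proof}
For integers $k\ge\max\{1,2c\Lambda\}$, let $\Delta_k$ be the variable of Lemma~\ref{lem:average} for $J=(k,\infty)$. Let $N$ be the first such $k$ with $\Delta_k\le1/2$. Then $\Prob(N>k)\le C_qk^{-q/4}$ for every $q\ge4$, so $N$ has all moments.

Bound the factors up to time $N$ by $K$, and use Lemma~\ref{lem:average} afterwards. This gives
\[
\norm{T_{\ell,i}}\le K'\{(i+1)/\ell\}^{c\lambda}\quad(0\le i\le\ell),\qquad K'=CK(N+1)^{c\lambda}.
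\]
By Lemma~\ref{lem:K} and H\"older's inequality, $K'$ is bounded in $L^{r''}$ for some $r''>r$. Independence gives $\norm{T_{\ell,j}e_j}_r\le\norm{T_{\ell,j}}_r\norm{e_j}_r$, which accounts for the first term. The noise is conditionally Gaussian, so its $L^r$ norm is at most
\[
C\Bigl\|K'\Bigl\{\sum_{i=j+1}^\ell W_i\,i^{-2}(i/\ell)^{2c\lambda}\Bigr\}^{1/2}\Bigr\|_r.
\]
Separate $K'$ by H\"older's inequality, and apply Minkowski's inequality to the sum.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Fix $0<\nu'<\min\{\nu,1\}$, and put
\[
c=\frac{\nu'}{2\lambda}<c_*,\qquad
\ell=\lfloor n/\log^2n\rfloor,\qquad
j_s=\bigl\lfloor\ell^{\,1-(1-\nu')^{s-1}}\bigr\rfloor\quad(1\le s\le M+1).
\]
Split $[1,n]$ into $M$ pieces of length at least $\lfloor n/M\rfloor$. In piece $s$, use the steps $c/(j_s+1),\ldots,c/\ell$, followed by zeros.

Condition on the event that each stretch of zero steps contains a refresh. This event depends only on the $B_i$ in those stretches. Under it, the data at the $M$ active stretches are independent, and each has its stationary law. If the squared $L^r$ error at the start of piece $s$ is at most $C/j_s$, Lemma~\ref{lem:cycle} bounds it at the end by
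\[
Cj_s^{-1}(j_s/\ell)^{\nu'}\le C/j_{s+1}.
\]
Since $j_1=1$, the final conditional squared error is $O(\ell^{-1+(1-\nu')^M})$.

For large $n$, the complementary event has probability at most $M\rho^{n/(2M)}$. There are at most $M\ell$ nonzero steps, and
\begin{equation}\label{eq:crude}
\max_{i\le n}\norm{e_i}\le K_n\Bigl(1+\sum_{j\le n}a_j\norm{X_jZ_j}\Bigr).
\end{equation}
H\"older's inequality and \eqref{eq:gauss} give $\norm{e_n}_{2r}\le e^{O(\ell\log\ell)}=e^{o(n)}$. By Cauchy--Schwarz, the complementary event contributes an exponentially small amount to $\E\norm{e_n}^r$. Finally, let $\nu'\uparrow\min\{\nu,1\}$.
\end{proof}

\section{The lower bound for every schedule and average}\label{app:lower}
Here the design is the refresh design with $\mu=N_p(0,H)$. Abbreviate $\risk=\risk_{r,n}(a,w)$.

\begin{lemma}[Averaging cannot hide amplification]\label{lem:resample}
For $1\le j\le n$, $\ a_j\norm{\Gamma_j}_r\norm{T_{j-1}}_r\le C\risk^{1/2}$.
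\end{lemma}
\begin{proof}
Condition on $B_j=B_{j+1}=0$, an event of probability $(1-\rho)^2$. The designs before, at and after time $j$ are then independent, each with its unconditional law. Replace $X_j$ by an independent copy in
\[
\Gamma_0=\sum_{i<j}w_iT_i+\Gamma_j(I-a_jH_j)T_{j-1}
\]
and subtract. By \eqref{eq:bias}, $a_j\norm{\Gamma_j(H_j-H_j')T_{j-1}}_r\le C\risk^{1/2}$ under this conditioning.

For deterministic nonzero matrices $\Gamma$ and $T$, the polynomial $x\mapsto\Gamma xx\trans T$ is nonconstant. Hence $\E\norm{\Gamma(H_j-H_j')T}^r>0$. By continuity, compactness and homogeneity, this expectation is at least $\norm\Gamma^r\norm T^r/C$. Integrate over the independent matrices $\Gamma_j$ and $T_{j-1}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
Let $v$ be a unit vector with $Hv=\lambda v$, and take $e_0=v$. Given the design, $v\trans\bar e$ is Gaussian with second moment
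\[
Q=(v\trans\Gamma_0v)^2+\sigma^2\sum_{j=1}^na_j^2(v\trans\Gamma_jX_j)^2.
\]
The $L^r$ and $L^2$ norms of a scalar Gaussian are comparable, uniformly in its mean and variance. Thus
\begin{equation}\label{eq:Q}
\risk^{r/2}\ge\E Q^{r/2}/C.
\end{equation}
By \eqref{eq:gamma}, $1=v\trans\Gamma_0v+\sum_ja_j(v\trans\Gamma_jX_j)(X_j\trans v)$. Cauchy--Schwarz gives $Q\ge(1+\sigma^{-2}\sum_jW_j)^{-1}$, and Markov's inequality then gives $\risk\ge1/(Cn)$. This settles the case $\nu\ge1$.

Assume now that $\nu<1$ and, without loss of generality, that $\risk\le1$. Fix $0<\delta<1$ and put $k=\lceil\delta\log n\rceil$. Constants $C_\delta$ may depend on $\delta$, while constants $C$ do not. We take $n$ large. All $o(1)$ terms are for fixed $\delta$ and are uniform in $a\in\A_{n,M}$ and $w$.

\paragraph{Step 1: an effective horizon.}
Let $m$ be the largest index in $[0,n]$ with $\norm{T_m}_r\le n^{2+2/r}$. For $m+2\le j\le n$, Lemma~\ref{lem:resample} and Markov's inequality give $\Prob(a_j\norm{\Gamma_j}>n^{-2})\le Cn^{-2}$. Also $\sum_{j\le n}W_j\le n^{3/2}$ with probability $1-o(1)$. Therefore
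\begin{equation}\label{eq:R}
R=\sum_{j=m+2}^na_j\Gamma_jH_j\qquad\text{satisfies}\qquad
\Prob(\norm R\le n^{-1/2})=1-o(1).
\end{equation}
From now on, intersect each piece with $[1,m]$ and apply Lemma~\ref{lem:piece} there. By \eqref{eq:gauss} and \eqref{eq:D}, $S\le D\le C\log n$. Inequality \eqref{eq:rank} then gives $a_l^*\le C_\delta/l$ for $l\ge k$.

In each piece, \emph{mark} an interval consisting of its $k$ largest steps, or the whole piece if it is shorter. If $m<n$, also mark the interval $\{m+1\}$. Let $\tilde a$ be the schedule with all marked steps set to zero. Tildes denote quantities computed from $\tilde a$. Below, $\overline T$ and $\Pi$ are also computed from $\tilde a$.

The unmarked part of $[1,m]$ consists of at most $2M$ intervals, one on each side of each piece's marked interval. Call them \emph{slopes}. By unimodality, a step of a slope at distance $d$ from its marked interval is at most $a_{k+d}^*\le C_\delta/(k+d)$. In particular, $\sum_{i\le m}\tilde a_i^2=o(1)$.

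\paragraph{Step 2: the budget of one piece.}
We claim that for every piece $J$ and every $y\ge1/n$,
\begin{equation}\label{eq:budget}
\sum_{i\in J}\tilde a_i\ind\{\tilde a_i\le y\}\le c_*\log(ny\log n)+C_\delta.
\end{equation}
All these steps are at most $C_\delta/k$, so we may assume $y\le C_\delta/k\le1$. Integrate \eqref{eq:gain} against $t^{-2}$ over $[1/y,n\log n]$. By \eqref{eq:gauss}, the right side gives at most
\[
Dy+\frac{\log(ny\log n)}{2r\Lambda}+C,\qquad\text{where }Dy\le C_\delta.
\]
For a step $\alpha\le y$, the function $f(\alpha t)$ vanishes for $t\le1/y$ and is at most $\log t$ for $t\ge1$. By \eqref{eq:integral}, this step contributes at least $\alpha\log(1+\theta)-C/n$ to the left side. Summing over at most $n$ steps proves \eqref{eq:budget}.

\paragraph{Step 3: a deterministic error recursion.}
For $i\le m$, define
\[
u_i=\Pi_{i,0}^2+\sum_{j=1}^i\tilde a_j^2\Pi_{i,j}^2,
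\qquad\text{so that}\qquad
u_0=1,\quad u_i=(1-\lambda\tilde a_i)^2u_{i-1}+\tilde a_i^2.
\]
Suppose $u\ge y$ on entering a piece, where $2\lambda y\ge1/n$. Consider an index $i$ in this piece and a number $0<z\le y$ with $u_{i-1}\ge z$. If $\tilde a_i>2\lambda y$, then
\[
u_i\ge z-2\lambda\tilde a_iz+\tilde a_i^2\ge z.
\]
Otherwise we use $u_i\ge z\exp(-2\lambda\tilde a_i-2\lambda^2\tilde a_i^2)$, which holds since $\lambda\tilde a_i\le1/2$. Applying \eqref{eq:budget} at $2\lambda y$, we find that throughout the piece
\[
nu_i\ge(ny)^{1-\nu}/(C_\delta\log n).
\]
Start from $y=1$ and iterate over at most $M$ pieces. The lower bound on $nu$ stays a positive power of $n$, so the condition $2\lambda y\ge1/n$ persists. We obtain
\begin{equation}\label{eq:u}
\min_{0\le i\le m}u_i\ge n^{-1+(1-\nu)^M-o(1)}.
\end{equation}

\paragraph{Step 4: typical paths without the marked steps.}
Let $\mathcal B$ be the event that each marked interval is a run. Then $\Prob(\mathcal B)\ge e^{-Ck}$. Write $\Prob'$ and $\E'$ for probability and expectation given $\mathcal B$. Under $\Prob'$, the design on each slope, and the design on $[m+2,n]$, has its unconditional law.

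Apply Lemma~\ref{lem:average} to each slope. Any $\tilde T_{i,j}$ with $i\le m$ is a product of at most $2M$ factors, each lying within one slope. Relative errors of at most $\epsilon$ in these factors give a relative error of at most $(1+\epsilon)^{2M}-1$ in the product. Together with \eqref{eq:R}, this shows that with $\Prob'$-probability $1-o(1)$,
\begin{equation}\label{eq:good}
\norm R\le n^{-1/2},\qquad
\norm{\tilde T_{i,j}-\overline T_{i,j}}\le\Pi_{i,j}/2\quad(0\le j\le i\le m).
\end{equation}
On this event, $v\trans\tilde T_{i,j}v\ge\Pi_{i,j}/2$ and $\norm{\tilde T_{i,j}}\le2\Pi_{i,j}$.

Put $w_i'=w_i$ for $i<m$ and $w_m'=\sum_{i\ge m}w_i$. Step $m+1$, if present, is marked, so \eqref{eq:gamma} gives $\tilde\Gamma_m=w_m'I-R$. Consequently,
\[
\tilde\Gamma_j=\sum_{i=j}^mw_i'\tilde T_{i,j}-R\,\tilde T_{m,j}\qquad(j\le m).
\]
Group the indices $i\in[0,m]$ by the integer part of $\sum_{s\le i}\tilde a_s$. There are at most $S+1\le C\log n$ groups, so one has $w'$-mass at least $1/(C\log n)$. Let $h$ be its first index. Every $i$ in this group has $\Pi_{i,h}\ge e^{-2\lambda}$. On \eqref{eq:good}, for all $j\le h$,
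\begin{equation}\label{eq:positive}
v\trans\tilde\Gamma_jv\ge\Pi_{h,j}\Bigl(\frac1{C\log n}-\frac2{\sqrt n}\Bigr)\ge\frac{\Pi_{h,j}}{2C\log n}.
\end{equation}

For an unmarked $j\in[1,h]$, let $\chi_j$ indicate the event $|v\trans\tilde\Gamma_jX_j|\ge\frac12\sqrt\lambda\,|v\trans\tilde\Gamma_jv|$. Set $\chi_j=1$ for the other $j\in[0,h]$. For unmarked $j$ we have $\Prob'(B_{j+1}=0)\ge1-\rho$. Given that refresh, $X_j\sim N_p(0,H)$ is independent of $\tilde\Gamma_j$. Hence $\E'\chi_j\ge(1-\rho)/2$. The variable
\[
u_h^{-1}\Bigl(\Pi_{h,0}^2\chi_0+\sum_{j=1}^h\tilde a_j^2\Pi_{h,j}^2\chi_j\Bigr)
\]
lies in $[0,1]$ and has mean at least $(1-\rho)/2$. It is therefore at least $(1-\rho)/4$ with probability at least $(1-\rho)/4$. Intersecting with \eqref{eq:good} and using \eqref{eq:positive} gives
\begin{equation}\label{eq:Qtilde}
\Prob'\Bigl(\tilde Q\ge\frac{u_h}{C\log^2n}\Bigr)\ge\frac{1-\rho}5.
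\end{equation}

\paragraph{Step 5: restoring the marked steps.}
Let $\xi\sim\chi_p^2$. Every polynomial $\pi$ of degree at most $d$ satisfies
\begin{equation}\label{eq:poly}
\E|\pi(\xi)|^{r/2}\ge e^{-Cd}|\pi(0)|^{r/2}.
\end{equation}
To see this, assume $\pi(0)\ne0$ and factor $\pi(\xi)=\pi(0)\prod_l(1-z_l\xi)$ with nonzero complex $z_l$. The density of $|z_l|\xi$ at $y$ is at most $C/y$, uniformly in $z_l$. Since $|1-z_l\xi|\ge\bigl|1-|z_l|\xi\bigr|$,
\[
\E\log|1-z_l\xi|\ge-C\int_0^2\bigl|\log|1-y|\bigr|\,\frac{dy}y\ge-C.
\]
Jensen's inequality proves \eqref{eq:poly}.

Under $\Prob'$, write the common design value on the $s$th marked interval as $\sqrt{\xi_s}\,H^{1/2}U_s$, with $U_s$ uniform on the unit sphere. The $\xi_s$ are iid $\chi_p^2$, independent of the directions $U_s$ and of all unmarked designs. Fix those other variables. Since $(v\trans\Gamma_jX_j)^2=v\trans\Gamma_jH_j\Gamma_j\trans v$, the quantity $Q$ is a polynomial of degree at most $2k$ in each $\xi_s$. Its value when all $\xi_s$ vanish is $\tilde Q$. Applying \eqref{eq:poly} to each of these at most $M+1$ variables in turn gives $\E'Q^{r/2}\ge e^{-Ck}\E'\tilde Q^{r/2}$.

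Combine this with $\Prob(\mathcal B)\ge e^{-Ck}$, \eqref{eq:Q}, \eqref{eq:Qtilde} and \eqref{eq:u}:
\[
\risk\ge\frac{e^{-Ck}u_h}{\log^2n}\ge n^{-1+(1-\nu)^M-C\delta-o(1)}.
\]
The constant $C$ does not depend on $\delta$, so letting $\delta\downarrow0$ finishes the proof.
\end{proof}

\section{Proofs for power schedules}\label{app:power}
\begin{proof}[Proof of Theorem~\ref{thm:power}]
Part (iii) is Lemma~\ref{lem:cycle} with $j=0$. For $\gamma>0$, Borel--Cantelli gives $\tau<\infty$ in Lemma~\ref{lem:path}, which proves convergence in probability.

By \eqref{eq:K} and \eqref{eq:gauss}, $\norm{K_n}_{2r}\le e^{Cn}(n!)^{1-\gamma}$. Inequality \eqref{eq:crude} and Cauchy--Schwarz give the upper bounds in (i) and (ii), for the last iterate and for every convex average.

For the lower bounds, apply \eqref{eq:gain} with $m=n$ and one piece. In case (i), take $t=n$. Since $S\le n$ and $\psi(n)=O(n)$,
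\[
\log^+\norm{T_n}_r\ge nf(cn^{1-\gamma})-O(n)=(1-\gamma)n\log n-O(n).
\]
In case (ii), take $t=n/c$. By \eqref{eq:integral},
\[
\sum_{i\le n}f(n/i)\ge\int_1^\infty f(n/u)\,du=n\log(1+\theta)-O(\log n).
\]
Now $S=O(\log n)$, so \eqref{eq:gauss} yields
\[
\log^+\norm{T_n}_r\ge(1-c_*/c)\,n\log(1+\theta)-o(n).
\]
The claims for the last iterate follow from \eqref{eq:bias}. For the uniform average, $\Gamma_n=I/n$, and Lemma~\ref{lem:resample} at $j=n$ gives $\risk_{r,n}(a,w)^{1/2}\ge a_n\norm{T_{n-1}}_r/(Cn)$. The polynomial factor does not affect either growth rate.
\end{proof}

\end{document}
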